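# The exact rate of the weighted bootstrap for U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the distribution of a standardized non-degenerate U-statistic of degree two can be estimated. Suppose that the projection of the kernel satisfies Cramér's condition and has $r\ge3$ moments, and that the canonical part has $p\ge5/3$ moments. Put
$$\alpha=\min\{1,\ 3/2-3/r,\ 3/2-1/r-1/p,\ 3p/2-2\}.$$
With i.i.d. weights of unit skewness and finite fourth moment, the weighted bootstrap of Wang and Jing has error $O_P(n^{-\alpha})$, and $o(n^{-\alpha})$ almost surely if $\alpha<1$. No estimator has a better rate for all such populations, even for one fixed quadratic kernel. In particular, under four moments their rate $O(n^{-2/3}\log n)$ improves to $o(n^{-3/4})$ and no further. The proofs use a new Edgeworth inequality for weighted U-statistics.

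*AMS subject classifications:* primary 62E20; secondary 60F05, 62C20, 62G09

*Keywords:* Bootstrap; Weighted U-statistic; Edgeworth expansion; Minimax lower bound

## 1. Introduction

Consider i.i.d. observations $X_1,X_2,\dots$ with law $F$, a symmetric kernel $h$, and the U-statistic
$$U_n=\binom n2^{-1}\sum_{i<j}h_{ij},\qquad h_{ij}=h(X_i,X_j).$$
Put $\theta=Eh_{12}$, $g(x)=Eh(x,X_2)-\theta$, $g_i=g(X_i)$ and $\psi_{ij}=h_{ij}-\theta-g_i-g_j$. We always suppose that $0<\sigma_g^2=Eg_1^2<\infty$. The object to be estimated is
$$F_n(x)=P\left\{\frac{\sqrt n(U_n-\theta)}{2\sigma_g}\le x\right\},$$
and errors are measured in the supremum norm $\|\cdot\|$. Write
$$G_\Gamma(x)=\Phi(x)-\frac{\Gamma}{6}(x^2-1)\phi(x),\qquad \gamma=\sigma_g^{-3}\{Eg_1^3+3E(g_1g_2\psi_{12})\}.$$
The one-term Edgeworth expansion of $F_n$ is $E_{1n}=G_{\gamma/\sqrt n}$. Jing and Wang [13] showed that its error is $o(n^{-1/2})$ if $g_1$ is non-lattice, $E|g_1|^3<\infty$ and $E|\psi_{12}|^{5/3}<\infty$. Bentkus, Götze and van Zwet [2] obtained $O(n^{-1})$ under Cramér's condition, four moments of $g_1$ and more than two moments of $\psi_{12}$.

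Bootstrap and empirical Edgeworth approximations for U-statistics were studied by Helmers [11], Lai and Wang [14] and Putter and van Zwet [16]. For the weighted bootstrap, Wang and Jing [19, Theorem 2.5] obtained the almost sure rate $O(n^{-2/3}\log n)$ under $Eh_{12}^4<\infty$ and smoothness conditions. The same factor appears in the network bootstrap bounds of Lin, Lunde and Sarkar [15], which build on [19].

We ask how far this rate can be improved, whether by a better proof, by other weights, or by another method altogether. Under Cramér's condition, with $E|g_1|^r<\infty$ and $E|\psi_{12}|^p<\infty$ for some $3\le r<\infty$ and $5/3\le p<\infty$, the best exponent is
$$\alpha=\min\left\{1,\ \frac32-\frac3r,\ \frac32-\frac1r-\frac1p,\ \frac{3p}2-2\right\}.\tag{1}$$
The weighted bootstrap attains it. If $\alpha<1$, then for any estimator and any rate faster than $n^{-\alpha}$ we construct one fixed population on which the estimator misses that rate almost surely.

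For the mean, the relation between tails and bootstrap rates was studied by Hall [10]. For optimality of the bootstrap in regular problems, see Beran [4] and Singh and Babu [17]. The last two terms in (1) have no counterpart for the mean.

Section 2 states the upper and lower bounds, and Section 3 the Edgeworth inequality on which they depend. Section 4 contains the proofs. Auxiliary lemmas are collected in the Appendix.

## 2. Main results for the weighted bootstrap

### 2.1. Upper bounds

Let $\zeta_1,\zeta_2,\dots$ be i.i.d. and independent of the data, and let $P^*$ be probability given the data. Define
$$F_n^*(x)=P^*\left\{\frac1{n^{3/2}\sigma_n}\sum_{i\ne j}(\zeta_i+\zeta_j+\zeta_i\zeta_j)(h_{ij}-U_n)\le x\right\},\tag{2}$$
where $\sigma_n^2=\frac4n\sum_i\big(\frac1n\sum_{j\ne i}h_{ij}-U_n\big)^2$. Set $F_n^*=\Phi$ if $\sigma_n=0$. The statistic in (2) is the one in [19, Theorems 2.4 and 2.5], written in terms of standardized weights. Our conditions are:

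(A1) $E|g_1|^r<\infty$ and $E|\psi_{12}|^p<\infty$, where $3\le r<\infty$ and $5/3\le p<\infty$;

(A2) $\limsup_{|s|\to\infty}|Ee^{isg_1}|<1$;

(A3) $E\zeta_1=0$, $E\zeta_1^2=E\zeta_1^3=1$ and $E\zeta_1^4<\infty$.

For uniform statements, fix $r$ and $p$ as in (A1). Let $\mathcal P_K$ be the class of pairs $(h,F)$ such that $|\theta/\sigma_g|$, $E|g_1/\sigma_g|^r$ and $E|\psi_{12}/\sigma_g|^p$ are at most $K$, and
$$1-|Ee^{isg_1/\sigma_g}|\ge K^{-1}\min(s^2,1)\quad\text{for all real }s.$$
Every pair satisfying (A1) and (A2) belongs to some $\mathcal P_K$.

**Theorem 2.1.** *Assume* (A1)–(A3), *and let $\alpha$ be given by* (1).

(a) *If $\alpha<1$, then $\|F_n^*-F_n\|=o(n^{-\alpha})$ a.s.*

(b) *In all cases, and for every $K$,*
$$\lim_{R\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P_K}P\{\|F_n^*-F_n\|>Rn^{-\alpha}\}=0.$$

### 2.2. Lower bounds

An estimator is any right-continuous random function $\hat F_n$ computed from $X_1,\dots,X_n$. It may use knowledge of $h$, $r$, $p$ and $K$. One kernel on $\mathbb R^2$ gives all the lower bounds:
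$$h_0\big((y,z),(y',z')\big)=y+y'+zz'.$$

**Theorem 2.2.** *Let $3\le r<\infty$ and $5/3\le p<\infty$. There are constants $K,c>0$ for which the following hold.*

(a) *Let $\alpha<1$. For all estimators $\hat F_n$ and all positive numbers $\varepsilon_n\to0$, there is a law $F$, not depending on $n$, such that $(h_0,F)\in\mathcal P_K$ and*
$$\limsup_{n\to\infty}\frac{\|\hat F_n-F_n\|}{\varepsilon_nn^{-\alpha}}=\infty\quad a.s.$$

(b) *In all cases,*
$$\liminf_{n\to\infty}\ \inf_{\hat F_n}\ \sup_{F:\,(h_0,F)\in\mathcal P_K}P\{\|\hat F_n-F_n\|\ge cn^{-\alpha}\}>0.$$

Taking $r=p=4$ answers the question raised in the introduction.

**Corollary 2.3.** *If $Eh_{12}^4<\infty$ and* (A2), (A3) *hold, then $\|F_n^*-F_n\|=o(n^{-3/4})$ a.s. For no sequence $\varepsilon_n\to0$ is there an estimator whose error is $O(\varepsilon_nn^{-3/4})$ a.s. for all such populations.*

**Remark 2.1.** Each term in (1) is needed. At $(r,p)=(8,8)$, $(4,4)$, $(6,2)$ and $(6,7/4)$ the four terms are in turn the strict minimum, with values $1$, $3/4$, $5/6$ and $5/8$. The rate $n^{-1}$ is attainable exactly when $r\ge6$ and $1/r+1/p\le1/2$. Thus, if only $E\psi_{12}^2<\infty$ is assumed, no finite number of moments of $g_1$ permits estimation at rate $n^{-1}$. Yet four moments already give $\|F_n-E_{1n}\|=O(n^{-1})$, by Theorem 3.2 below.

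**Remark 2.2.** Condition (A2) says that the quantity $\kappa(g(X_1))$ of [19] stays away from zero as $n$ grows. We need no smoothness of the weights, so centered Poisson(1) weights are allowed.

**Remark 2.3.** Theorem 2.1 concerns only the scheme (2). Theorem 2.2 applies equally to dependent weights, Efron's bootstrap and empirical Edgeworth expansions. A Borel isomorphism of $\mathbb R^2$ onto $\mathbb R$ turns its examples into examples with real observations.

## 3. An Edgeworth inequality for weighted U-statistics

In Theorem 3.1 the variables $X_1,\dots,X_n$ are independent, with arbitrary laws. Let $\ell_j=\ell_j(X_j)$ and $q_{ij}=q_{ji}=q_{ij}(X_i,X_j)$ satisfy
$$E\ell_j=0,\qquad\sum_jE\ell_j^2=1,\qquad E(q_{ij}\mid X_i)=E(q_{ij}\mid X_j)=0.$$
Define
$$L=\sum_j\ell_j,\qquad Q=\sum_{i<j}q_{ij},\qquad T=L+Q,$$
$$\beta=\sum_jE\ell_j^4,\qquad\lambda=EQ^2,\qquad\Gamma=\sum_jE\ell_j^3+6\sum_{i<j}E(\ell_i\ell_jq_{ij}).$$

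**Theorem 3.1.** *Suppose that*

(B1) *$\beta$ and $\lambda$ are finite;*

(B2) *for some $\kappa>0$ and $M\ge\sqrt n$,*
$$D(t):=\sum_j\big(1-|Ee^{it\ell_j}|^2\big)\ge\kappa\min(t^2,n)\quad\text{whenever }|t|\le M.$$

*Then, with $C$ depending only on $\kappa$,*
$$\sup_x|P(T\le x)-G_\Gamma(x)|\le C(\beta+\lambda+M^{-1}).$$

For i.i.d. symmetric statistics and without smoothness, bounds of the form $C(\sum E|\ell_j|^3+\lambda)$ are due to Alberink and Bentkus [1] in degree two, and to Jing, Liu, Wang and Zhou [12] in every fixed degree. Such bounds are never smaller than order $n^{-1/2}$. Our proof borrows two devices. At low frequencies we stop a conditional-variance submartingale, as in [12], and use random blocks in place of symmetry. At high frequencies we use a data-dependent smoothing cutoff, as in [2].

**Remark 3.1.** Theorem 3.1 of [19] assumes only three moments, and its exponent $2/3$ is sharp as stated. In the notation of that theorem, take standard normal $X_j$, no nonlinear terms, $b_{n1}=n^{1/3}$ and $b_{nj}=1$ for $j>1$. The statistic is exactly normal, while Taylor's formula gives $E_{2n}-\Phi=\frac18n^{-2/3}\Phi^{(4)}+o(n^{-2/3})$. Improving the bootstrap rate therefore requires more information about the coefficients. Here that information enters through $\beta$.

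Returning to the setting of Section 1, we obtain the following expansion.

**Theorem 3.2.** *There is $C=C(r,p,K)$ such that, for $(h,F)\in\mathcal P_K$ and $n\ge2$,*
$$\|F_n-E_{1n}\|\le\frac Cn\left(\frac{Eg_1^4}{\sigma_g^4}+\frac{E\psi_{12}^2}{\sigma_g^2}\right),\tag{3}$$
$$\|F_n-E_{1n}\|\le Cn^{-\alpha}.\tag{4}$$
*If $\alpha<1$, then $\|F_n-E_{1n}\|=o(n^{-\alpha})$ for each fixed pair.*

## 4. Proofs of the theorems

The letters $C$ and $c$ denote positive constants whose values may change. In Section 4.1 they depend only on $\kappa$. In Sections 4.2 and 4.3 they may depend on $r$, $p$, $K$ and the law of $\zeta_1$.

### 4.1. Proof of Theorem 3.1

Put $\varepsilon=\beta+\lambda$ and $s_j^2=E\ell_j^2$. The Cauchy–Schwarz inequality gives
$$\beta\ge1/n,\qquad s_j^2\le\sqrt\beta,\qquad\sum_jE|\ell_j|^3\le\sqrt\beta,\qquad|\Gamma|\le\sqrt\beta+6\sqrt\lambda.$$
We may therefore assume that $\varepsilon$ is small, so that $n$ is large, and that $M\le n$.

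Let $E_j$ denote integration over $X_j$. For $A\subset\{1,\dots,n\}$, put $X_A=(X_j)_{j\in A}$. Let $D_A(t)$ and $Q_A$ be the parts of $D(t)$ and $Q$ with all indices in $A$, and set
$$V(A)=\sum_{j\in A}E_j\Big(\sum_{i\notin A}q_{ij}\Big)^2.$$
Suppose that $A$ is random, independent of the $X_j$, and contains each index independently with probability $\vartheta$. Then
$$EQ_A^2=\vartheta^2\lambda,\qquad EV(A)\le2\vartheta\lambda,\qquad Ee^{-aD_A(t)}\le e^{-a\vartheta D(t)/2}\quad(0\le a\le1).\tag{5}$$
The last bound uses $1-e^{-u}\ge u/2$ on $[0,1]$.

Fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to 1 on $[-1/2,1/2]$ and to 0 outside $[-1,1]$. Define
$$J_u(y)=\frac12-\frac1{2\pi}\int\frac{\sin ty}t\,\chi(t/u)\,dt,\qquad\omega(y)=\frac1{1+y^2}.$$
Then $J_u(y)=J_1(uy)$ is a bounded smooth version of $I\{y\le0\}$, and
$$J_v(y)-J_u(y)=\frac i{2\pi}\int e^{ity}\,\frac{\chi(t/v)-\chi(t/u)}t\,dt.\tag{6}$$
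Choose an integer $m$ such that $\tau=2^m$ satisfies $c_1\sqrt n/2<\tau\le c_1\sqrt n$. The absolute constant $c_1\le1$ is fixed in Step 3.

*Step 1. Low frequencies.* We prove
$$\sup_x|EJ_\tau(T-x)-G_\Gamma(x)|\le C\varepsilon.\tag{7}$$
Let $\varphi(t)=E\{e^{itL}(1+itQ)\}$ and $\hat G(t)=e^{-t^2/2}\{1+\Gamma(it)^3/6\}$. By Fourier inversion and Lemma A.4,
$$|E\{J_\tau(L-x)+QJ_\tau'(L-x)\}-G_\Gamma(x)|\le\int|\chi(t/\tau)\varphi(t)-\hat G(t)|\frac{dt}{|t|}\le C\varepsilon.$$
Write $\mathcal Rf=f(T-x)-f(L-x)-Qf'(L-x)$. It remains to show that $|E\mathcal RJ_\tau|\le C\lambda$.

We have $J_\tau=J_1+\sum_{k=1}^mf_k$, where $f_k=J_{2^k}-J_{2^{k-1}}$. By (6), $f_k$ involves only the frequencies $2^{k-2}\le|t|\le2^k$. Taylor's formula gives $|E\mathcal RJ_1|\le C\lambda$.

Let $A_0=\{1,\dots,n\}$. Obtain $A_k$ from $A_{k-1}$ by keeping each index with probability $2^{-3/2}$, independently of everything else. Put $\vartheta_k=2^{-3k/2}$, and let $\mathcal F_k$ be generated by $A_1,\dots,A_k$ and the $X_i$ with $i\notin A_k$.

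The sequence $V(A_k)/\vartheta_k$ is an $\mathcal F_k$-submartingale. Indeed, integrating $V(A_{k+1})$ over the $X_i$ with $i\in A_k\setminus A_{k+1}$ gives, by Jensen's inequality, at least
$$\sum_{j\in A_{k+1}}E_j\Big(\sum_{i\notin A_k}q_{ij}\Big)^2.$$
Given $\mathcal F_k$, this sum has mean $2^{-3/2}V(A_k)$. By Doob's inequality and (5), the decreasing events
$$\Omega_k=\Big\{\max_{l\le k}V(A_l)/\vartheta_l\le\kappa/8\Big\}\in\mathcal F_k$$
satisfy $P(\Omega_m^c)\le16\lambda/\kappa$.

Fix $k$ and put $Q''=Q_{A_k}$ and $Q'=Q-Q''$. Then
$$\begin{aligned}e^{itT}-e^{itL}(1+itQ)={}&e^{it(L+Q')}(e^{itQ''}-1-itQ'')\\&-t^2\int_0^1\{Q'Q''+(1-u)Q'^2\}e^{it(L+uQ')}\,du.\end{aligned}\tag{8}$$
The first term has absolute mean at most $t^2\vartheta_k^2\lambda$.

Given $\mathcal F_k$, the variable $L+uQ'$ is a constant plus a sum of independent terms indexed by $A_k$. The expression in braces is a sum of terms involving at most three indices of $A_k$. Given $A_k$ alone, its absolute mean is at most $2\lambda$. Apply both parts of Lemma A.1 conditionally on $\mathcal F_k$. For $|t|\le\sqrt n$, the expectation over $\Omega_k$ of the integrand in (8) then has modulus at most
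$$C\lambda e^{\kappa\vartheta_kt^2/64}Ee^{-D_{A_k}(t)/16}\le C\lambda e^{-\kappa\vartheta_kt^2/64},$$
by (5) and (B2). Hence (6) gives
$$|E(I_{\Omega_k}\mathcal Rf_k)|\le C\lambda\big(2^{-k}+4^ke^{-c2^{k/2}}\big).$$
These bounds sum to at most $C\lambda$.

The events $\Omega_k^c$ increase with $k$. Thus $\sum_kI_{\Omega_k^c}f_k(y)$ telescopes, and is bounded by $CI_{\Omega_m^c}$ uniformly in $y$. On these events the terms $f_k(T-x)$ and $f_k(L-x)$ therefore contribute at most $C\lambda$ in total.

For the derivative terms, Lemma A.1, Cauchy–Schwarz and (5) give
$$|E(I_{\Omega_k^c}Qe^{itL})|\le CE\big(I_{\Omega_k^c}|Q|e^{-D_{A_k}(t)/8}\big)\le C\lambda e^{-\kappa\vartheta_kt^2/16}.$$
So $|E\{I_{\Omega_k^c}Qf_k'(L-x)\}|\le C\lambda2^ke^{-c2^{k/2}}$, which is again summable. This proves (7).

*Step 2. Removing the interactions within a small block.* Let $\vartheta=n^{-3/4}$. By (5), (B2) and Markov's inequality, there is a non-random set $A$ with
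$$\sum_{j\in A}s_j^2\le5\vartheta,\qquad EV(A)\le10\vartheta\lambda,\qquad EQ_A^2\le5\vartheta^2\lambda,$$
$$\int_{\tau/2\le|t|\le M}e^{-D_A(t)/4}\frac{dt}{|t|}\le C(\log n)e^{-\kappa\vartheta\tau^2/32}.\tag{9}$$
The statistic $T'=T-Q_A$ also satisfies (B1) and (B2), with the same $\beta$ and no larger $\lambda$. Its coefficient $\Gamma'$ satisfies $|\Gamma'-\Gamma|\le C\vartheta^2$. Put
$$\Delta=\sup_x|P(T'\le x)-G_{\Gamma'}(x)|,\qquad\mathcal E=\{|Q_A|>\varepsilon\}.$$
Then $P(\mathcal E)\le5\vartheta^2/\varepsilon$, and
$$|P(T\le x)-P(T'\le x)|\le C\varepsilon+2\Delta+P(|T'-x|\le|Q_A|,\ \mathcal E).$$

We have $\operatorname{Var}(Q-Q_A\mid X_A)\le\lambda+N^2$, where $N\ge0$ is a function of $X_A$ with $EN^2=EV(A)$. Lemma A.2, applied to $T'$ with $B=A$, bounds the last probability by
$$CE\{I_{\mathcal E}(|Q_A|+\sqrt\varepsilon+N)\}\le C(\vartheta^2+\vartheta^2\varepsilon^{-1/2}+\vartheta^{3/2})\le C/n.$$
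It therefore suffices to prove $\Delta\le C(\varepsilon+M^{-1})$.

*Step 3. High frequencies.* Put $V=V(A)/\vartheta$ and
$$H=\min\big\{M,\ \tau\sqrt{\kappa/(32V)}\big\}.$$
Given $X_{A^c}$, the statistic $T'$ is a sum of independent terms. By Lemma A.1(a) and $|z|\le e^{-(1-|z|^2)/2}$,
$$|E(e^{itT'}\mid X_{A^c})|\le\exp\{-D_A(t)/4+\kappa\vartheta\tau^2/64\},\qquad|t|\le H.$$
Apply Lemma A.3 conditionally, and use (9) and $\vartheta\tau^2\ge cn^{1/4}$. With $W=\omega(\tau(T'-x))$, this gives
$$|P(T'\le x)-EJ_\tau(T'-x)|\le C_0\frac\tau MEW+CE(\sqrt V\,W)+\frac Cn.\tag{10}$$

If a variable $S$ satisfies $P(S\in I)\le a|I|+b$ for all intervals $I$, then summing over intervals of length $1/\tau$ shows that $E\omega(\tau S)$ is at most an absolute constant times $a/\tau+b$. In particular $EW\le C_1(1/\tau+\Delta)$, with $C_1$ absolute. Choose $c_1\le1/(2C_0C_1)$. The first term on the right of (10) is then at most $C/M+\Delta/2$.

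For the second term, split $A^c$ into sets $B_1,B_2$ with $\sum_{j\in B_l}s_j^2\le3/4$. Then $\sqrt V\le\sqrt{V_1}+\sqrt{V_2}$, where
$$V_l=\vartheta^{-1}\sum_{j\in A}E_j\Big(\sum_{i\in B_l}q_{ij}\Big)^2$$
depends only on $X_{B_l}$ and has mean at most $10\lambda$. Condition on $X_{B_l}$, and use Lemma A.2 and Cauchy–Schwarz:
$$E(\sqrt{V_l}\,W)\le C\sqrt\lambda\,(\tau^{-1}+\sqrt\beta+\sqrt\lambda)\le C\varepsilon.$$
Combining (10) with (7) for $T'$ gives $\Delta\le\Delta/2+C(\varepsilon+M^{-1})$. The theorem follows. ∎

### 4.2. Proof of Theorem 3.2

Rescale so that $\sigma_g=1$. Then $F_n$ is the distribution function of
$$T_n=\frac1{\sqrt n}\sum_ig_i+\frac1{\sqrt n(n-1)}\sum_{i<j}\psi_{ij}.\tag{11}$$
Theorem 3.1 with $M=n$ gives (3).

For the remaining claims we may take $n$ large. Define
$$r_0=2+2\alpha,\qquad p_0=\frac{4+2\alpha}3,\qquad\nu=\frac1{3/2-\alpha}.$$
By (1) and the inequality $5-6/r\le r$,
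$$3\le r_0\le\min(r,4),\quad\frac53\le p_0\le\min(p,2),\quad1\le\nu\le\min\Big(2,\frac r3\Big),\quad\frac1r+\frac1p\le\frac1\nu.\tag{12}$$
If $\alpha<1$, then $r_0<4$, $p_0<2$ and $\nu<2$. Hölder's inequality gives $E|g_1g_2\psi_{12}|^\nu\le C$. Put
$$\delta_n=nE\min\left(\frac{|g_1|^3}{n^{3/2}},\frac{g_1^4}{n^2}\right)+n^2E\min\left(\frac{|\psi_{12}|}{n^{3/2}},\frac{\psi_{12}^2}{n^3}\right).$$
Then $\delta_n\le n^{-\alpha}(E|g_1|^{r_0}+E|\psi_{12}|^{p_0})$. If $\alpha<1$, dominated convergence gives $\delta_n=o(n^{-\alpha})$.

Truncate as follows:
$$g_i'=g_iI\{|g_i|\le\sqrt n\},\qquad\psi_{ij}'=\psi_{ij}I\{|\psi_{ij}|\le n^{3/2}\},$$
$$m=E\psi_{12}',\qquad\eta_i=E(\psi_{ij}'\mid X_i)-m,\qquad\eta_i'=\eta_iI\{|\eta_i|\le\sqrt n\}.$$
Since $E(\psi_{12}\mid X_1)=0$, we have $|m|+E|\eta_1|\le3\delta_n/\sqrt n$. Set
$$\tilde g_i=g_i'+\eta_i'-E(g_1'+\eta_1'),\qquad\tilde\psi_{ij}=\psi_{ij}'-m-\eta_i-\eta_j.$$
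Let $\tilde T_n$ be the statistic (11) formed from $\tilde g$ and $\tilde\psi$. Outside an event of probability $C\delta_n$, $T_n$ equals $\tilde T_n$ plus a constant of size $O(\delta_n)$.

The difference $\tilde g_1-g_1'$ is bounded by $C\sqrt n$ and has absolute mean at most $C\delta_n/\sqrt n$. Consequently
$$E|\tilde g_1^k-g_1^k|\le Cn^{k/2-1}\delta_n\quad(k=2,3),\qquad E\tilde g_1^4+E\tilde\psi_{12}^2\le Cn\delta_n,$$
$$E(\tilde g_1-g_1')^2+E(\tilde g_1-g_1)^2\le C\delta_n.$$
By the last bound and Lemma A.1(a), the statistic $\tilde T_n/(E\tilde g_1^2)^{1/2}$ satisfies (B2) with $\kappa=c$ and $M=c\sqrt{n/\delta_n}$. For this statistic, $\beta+\lambda+M^{-1}\le C(\delta_n+1/n)$.

It remains to compare the mixed moments. We have $E(\tilde g_1\tilde g_2\tilde\psi_{12})=E(\tilde g_1\tilde g_2\psi_{12}')$. By Cauchy–Schwarz, this differs from $E(g_1'g_2'\psi_{12}')$ by at most $C\sqrt n\,\delta_n$. Let $\mathcal E_n$ be the event that one of $g_1,g_2,\psi_{12}$ is changed by truncation. Its probability is at most $C/n$, so Hölder's inequality gives
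$$|E(g_1'g_2'\psi_{12}')-E(g_1g_2\psi_{12})|\le Cn^{1/2-\alpha}e_n,\qquad e_n=\{E|g_1g_2\psi_{12}|^\nu I_{\mathcal E_n}\}^{1/\nu}.$$
Here $e_n\le C$, and $e_n\to0$ for each fixed pair.

A change of location or scale of size $O(\delta_n)$ changes $E_{1n}$ by $O(\delta_n)$. Theorem 3.1 therefore yields
$$\|F_n-E_{1n}\|\le C(\delta_n+n^{-1}+e_nn^{-\alpha}),$$
which proves the remaining claims. ∎

### 4.3. Proof of Theorem 2.1

Again take $\sigma_g=1$, and put $a_n=n^{-\alpha}$. To prove both parts together, write $Y_n=\mathcal O(y_n)$ when both of the following hold:

- $Y_n/y_n$ is asymptotically bounded in probability, uniformly over $\mathcal P_K$;
- if $\alpha<1$, then $Y_n/y_n\to0$ a.s. for each fixed pair.

Similarly, "eventually" means both almost surely for all large $n$ and with probability tending to one uniformly. A bar denotes a sample average.

*Step 1. Sample moments.* Let $U_n(f)$ be a U-statistic of degree one or two with $E|f|^\nu\le C$. The inequality of von Bahr and Esseen [18] states that $E|\sum Y_i|^\nu\le2\sum E|Y_i|^\nu$ for independent centered variables and $1\le\nu\le2$. Since $U_n(f)$ is an average of means of at least $\lfloor n/2\rfloor$ i.i.d. terms, it follows that $E|U_n(f)-Ef|^\nu\le Cn^{1-\nu}$. For $\nu<2$, the Marcinkiewicz law gives $U_n(f)-Ef=o(n^{1/\nu-1})$ a.s.; see Giné and Zinn [9] or [19, Lemma A.1]. Hence, by (12),
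$$U_n(f)-Ef=\mathcal O(\sqrt n\,a_n)\quad\text{for }f=g_1^2,\ \ g_1^3,\ \ g_1g_2(h_{12}-\theta).\tag{13}$$
Also $\overline{g^2}\to1$ and $U_n-\theta\to0$, almost surely and uniformly in probability. Chebyshev's inequality and the law of the iterated logarithm give $\bar g^2=\mathcal O(a_n)$. Finally,
$$n^{-2}\sum_ig_i^4\le\big(a_n\overline{|g|^{r_0}}\big)^{4/r_0}=\mathcal O(a_n).$$

Put
$$d_{ij}=h_{ij}-U_n,\qquad b_i=\frac1n\sum_{j\ne i}d_{ij},\qquad B^2=\sum_ib_i^2,\qquad\rho^2=\frac1n\sum_i(b_i-g_i)^2.$$
With $\psi_i=n^{-1}\sum_{j\ne i}\psi_{ij}$, the identity $\sum b_i=0$ gives
$$b_i=\frac{n-2}n(g_i-\bar g)+\psi_i-\frac1n\sum_k\psi_k.$$
Moreover $\sum_{i<j}d_{ij}^2\le\sum_{i<j}(h_{ij}-\theta)^2$ and $\sum_i(b_i-g_i)^4\le n^2\rho^4$. Lemma A.5 therefore yields
$$\rho^2+n^{-3}\sum_{i<j}d_{ij}^2+n^{-2}\sum_i(b_i^4+g_i^4)=\mathcal O(a_n).\tag{14}$$
In particular $1/2\le B^2/n\le2$ eventually. Since $\sqrt{a_n}\le\sqrt n\,a_n$, we also have $B^2/n=1+\mathcal O(\sqrt n\,a_n)$.

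*Step 2. The coefficients of the expansion.* We have $\sigma_n^2=4B^2/n+4U_n^2/n^2$. Thus the statistic in (2) is a data-dependent factor $1+\mathcal O(a_n)$ times
$$T^*=\frac1B\sum_ib_i\zeta_i+\frac1{nB}\sum_{i<j}d_{ij}\zeta_i\zeta_j.$$
Given the data, $T^*$ has the form considered in Theorem 3.1. By (14) and (A3), $\beta+\lambda=\mathcal O(a_n)$ and
$$\Gamma=\frac n{B^3}\left\{\frac1n\sum_ib_i^3+\frac3{n^2}\sum_{i\ne j}b_ib_jd_{ij}\right\}.$$
By Cauchy–Schwarz, replacing every $b_i$ in the braces by $g_i$ eventually changes their value by at most
$$C\rho\left\{\frac1n\sum_i(b_i^4+g_i^4)+\frac1{n^2}\sum_{i\ne j}d_{ij}^2\right\}^{1/2}=\mathcal O(\sqrt n\,a_n).$$
Replacing $d_{ij}$ next by $h_{ij}-\theta$ changes it by $3(U_n-\theta)(\bar g^2-\overline{g^2}/n)=\mathcal O(a_n)$. Now (13) gives
$$\Gamma=\gamma/\sqrt n+\mathcal O(a_n).$$

*Step 3. Smoothness.* Let $v(u)=1-|Ee^{iu\zeta_1}|^2=E\{1-\cos u(\zeta_1-\zeta_2)\}$. We claim that, eventually,
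$$\frac1n\sum_iv(sg_i)\ge c\min(s^2,1)\quad\text{for all }|s|\le\sqrt n.\tag{15}$$
Choose $R$, depending only on $K$ and $r$, such that $Eg_1^2I\{|g_1|\le R\}\ge1/2$. Since $v(u)\ge u^2/2$ near zero, the law of large numbers for $g_i^2I\{|g_i|\le R\}$ proves (15) on a fixed interval $|s|\le s_0$.

For $|s|\ge s_0$, integrating over $g_1$ first gives
$$Ev(sg_1)\ge K^{-1}E\min\{s_0^2(\zeta_1-\zeta_2)^2,1\}>0.$$
We have $0\le v\le1$. Hoeffding's inequality and a union bound therefore give (15) on a grid of mesh $1/n$ in $s_0\le|s|\le\sqrt n$, except with exponentially small probability. The left side of (15) has Lipschitz constant at most $2\overline{|g|}$, which is eventually at most 4. This proves the claim.

By (15) and Lemma A.1(a),
$$\frac1n\sum_iv(sb_i)\ge\frac c2\min(s^2,1)-s^2\rho^2,\qquad|s|\le\sqrt n.$$
Hence $T^*$ eventually satisfies (B2) with a fixed $\kappa>0$ and $M=B\min(\sqrt n,c/\rho)$. For this choice, $M^{-1}\le C(n^{-1}+\rho^2)=\mathcal O(a_n)$.

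Theorem 3.1 now gives $\|F_n^*-E_{1n}\|=\mathcal O(a_n)$, and Theorem 3.2 completes the proof. ∎

### 4.4. Proof of Theorem 2.2

Write $X=(Y,Z)$. If $EZ=0$, then for the kernel $h_0$,
$$g_i=Y_i-EY,\qquad\psi_{ij}=Z_iZ_j,\qquad\gamma=\frac{E(Y-EY)^3+3\{E(YZ)\}^2}{(\operatorname{Var}Y)^{3/2}}.\tag{16}$$
Let $F^\circ$ be the law of $(W_1,W_1+W_2)$, where $W_1,W_2$ are independent and uniform on $[-\sqrt3,\sqrt3]$. For a signed measure $\mu$, put $\|\mu\|_*=\int(1+|y|^r+|z|^p)\,d|\mu|$. Let $\mathcal M$ be the set of laws $F$ with
$$EZ=0,\qquad F\ge\tfrac12F^\circ\ \text{as measures},\qquad\|F-F^\circ\|_*\le\tfrac14.$$
This set is complete under $\|\cdot\|_*$.

Each of $|y|$, $y^2$ and $|yz|$ is at most $1+|y|^r+|z|^p$. So every $F\in\mathcal M$ has $\operatorname{Var}Y\ge1/2$ and $E(YZ)\ge3/4$. Also $1-|Ee^{isY}|\ge\frac12(1-|Ee^{isW_1}|)$. Hence there is one $K$ with $(h_0,F)\in\mathcal P_K$ for all $F\in\mathcal M$.

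Call $F\in\mathcal M$ *regular* if it has compact support, $\|F-F^\circ\|_*<1/4$, and $F\ge aF^\circ$ for some $a>1/2$. Let $d_{TV}$ denote total variation distance. The main step is the following construction.

**Lemma 4.1.** *Let $\alpha<1$, let $F$ be regular, and fix an integer $k\ge2$ and $\eta>0$. There is $c>0$ such that, for all large $n$, there are regular laws $F^{(1)},\dots,F^{(k)}$ with*
$$\|F^{(l)}-F\|_*\le\eta,\qquad n\,d_{TV}(F^{(l)},F)\le\eta,\qquad\|F_n^{(l)}-F_n^{(l')}\|\ge cn^{-\alpha}\quad(l\ne l').$$

**Proof.** We may assume $\eta<1/4-\|F-F^\circ\|_*$. Put $b=\eta/(2k)$. Let $\mu(y,z)$ be the equal mixture of the laws of $(Y+y,z)$ and $(Y,-z)$, where $Y$ has its law under $F$.

*Case 1: $\alpha=\min(3/2-3/r,\ 3/2-1/r-1/p)$.* Take
$$F^{(l)}=\Big(1-\frac{lb}n\Big)F+\frac{lb}n\,\mu(n^{1/r},n^{1/p}).$$
Since $\|\mu(n^{1/r},n^{1/p})\|_*\sim3n/2$, these laws are regular and satisfy the first two bounds for large $n$.

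The moments $EY$ and $EY^2$ change by $O(n^{2/r-1})$. The changes in $EY^3$ and $E(YZ)$ are asymptotic to $\frac{lb}2n^{3/r-1}$ and $\frac{lb}2n^{1/r+1/p-1}$, and the latter tends to zero. By (16),
$$\gamma(F^{(l)})-\gamma(F)=\frac{lb}{2\sigma_g^3}\big\{n^{3/r-1}+6E(YZ)\,n^{1/r+1/p-1}\big\}\{1+o(1)\},$$
where $\sigma_g$ and $E(YZ)>0$ refer to $F$. Thus the $k$ Edgeworth expansions are at mutual distance at least $cn^{-\alpha}$.

By (3), their remainders are $O(n^{-1}+n^{4/r-2}+n^{4/p-3})$. This is $o(n^{-\alpha})$. Indeed, $\alpha<1$ and $2-4/r>3/2-3/r$, while $3-4/p$ is at least 1 for $p\ge2$ and exceeds $3p/2-2$ for $5/3\le p<2$.

*Case 2: $\alpha=3p/2-2$.* Here the separation comes from a rare value of $Z$ meeting a much rarer one. Compare the examples of Bentkus, Götze and Zitikis [3] for the exponent $5/3$.

Choose $R$ with $2\{1-\Phi(R)\}\le b/16$. Put $z_n=Rn^{3/2-1/p}$ and $w_n=bz_n^{-p}=bR^{-p}n^{-1-\alpha}$, and define
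$$\tilde F=\Big(1-\frac bn\Big)F+\frac bn\,\mu(0,n^{1/p}),\qquad F^{(l)}=(1-lw_n)\tilde F+lw_n\,\mu(0,z_n).$$
We have $\|F^{(l)}-F\|_*\le(k+1)b+o(1)$ and $n\,d_{TV}(F^{(l)},F)\le b+o(1)$. So for large $n$ the first two bounds hold and all these laws are regular. They have the same $Y$-marginal, so $T_n$ in (11) is the same function of the sample under each of them.

Let $H_n$ be the distribution function of $T_n$ when $X_1$ has law $\mu(0,z_n)$ and the other observations have law $\tilde F$. Conditioning on the number of observations drawn from $\mu(0,z_n)$ gives, uniformly in $x$,
$$F_n^{(l)}=\tilde F_n+l\,nw_n(H_n-\tilde F_n)+O(n^{-2\alpha}).\tag{17}$$

In the experiment defining $H_n$, put $S=\sum_{j\ge2}Z_j$. An observation drawn from $\mu(0,n^{1/p})$ adds $\pm n^{1/p}$ to $S$ with an independent fair sign. Hence, for large $n$,
$$P(|S|\ge n^{1/p})\ge\tfrac12\{1-(1-b/n)^{n-1}\}\ge b/4.$$
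Write $T_n=T_0+Z_1S/\{\sqrt n(n-1)\}$. The sign of $Z_1$ is fair and independent of $(T_0,S)$, so $P(|T_n|\ge R)\ge b/8$. On the other hand, $\|\tilde F_n-\Phi\|\to0$ by (4). Thus $\liminf\|H_n-\tilde F_n\|\ge b/32$, and (17) gives the separation. ∎

*Part* (b) *for $\alpha<1$.* In Lemma 4.1, the $k$ events $\{\|\hat F_n-F_n^{(l)}\|<cn^{-\alpha}/2\}$ are disjoint. One of them has probability at most $1/k$ under $F$. For that $l$, the total variation bound gives
$$P_{F^{(l)}}\{\|\hat F_n-F_n^{(l)}\|\ge cn^{-\alpha}/2\}\ge1-1/k-\eta.\tag{18}$$
Taking $F=F^\circ$, $k=4$ and $\eta=1/4$ proves (b).

*Part* (a). We repeat the construction along a sparse sequence of sample sizes, in the manner of slow-convergence theorems such as Devroye's [8].

First we need a continuity property. Under any $F\in\mathcal M$, the atoms of $U_n$ have mass at most $2^{-n}$. Indeed, $U_n$ is a non-constant affine function of each observation, and each observation comes from the absolutely continuous law $F^\circ$ with probability $1/2$. Also $\theta$ and $\sigma_g$ are continuous on $\mathcal M$, and $d_{TV}(F,F')\le\|F-F'\|_*$. Hence, for fixed $n$ and $F$,
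$$\|F_n'-F_n\|\le2^{1-n}\quad\text{for all }F'\in\mathcal M\text{ sufficiently close to }F.\tag{19}$$

Start with $F^{[1]}=F^\circ$, $t_1=1$ and $n_1=2$. At stage $k\ge2$, apply Lemma 4.1 to $F^{[k-1]}$ with $\eta=\min(1/k,t_{k-1}/2)$. Choose $n=n_k>n_{k-1}$ so large that the lemma applies and
$$cn^{-\alpha}/2\ge k\varepsilon_nn^{-\alpha}+2^{1-n}.$$
Let $F^{[k]}$ be the law in (18). Choose $0<t_k\le\min\{t_{k-1}/2,\,1/(kn_k)\}$ so that (19), with $F=F^{[k]}$ and $n=n_k$, holds on the closed ball of radius $t_k$ about $F^{[k]}$.

These balls are nested and their radii tend to zero, so they have a common point $F\in\mathcal M$. By (18), (19) and $n_kt_k\le1/k$,
$$P_F\{\|\hat F_{n_k}-F_{n_k}\|\ge k\varepsilon_{n_k}n_k^{-\alpha}\}\ge1-3/k.$$
Events whose probabilities tend to one occur infinitely often with probability one. This proves (a).

*Part* (b) *for $\alpha=1$.* Let $f$ be the cubic polynomial with $EW_1^jf(W_1)=0$ for $j=0,1,2$ and $EW_1^3f(W_1)=1$. Put
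$$dF'=\{1+Rn^{-1/2}f(y)\}\,dF^\circ.$$
For fixed $R$ and large $n$, $F'\in\mathcal M$. By (16), $\gamma(F')-\gamma(F^\circ)=R/\sqrt n$. By (4), we can fix $R$ so that $\|F_n'-F_n^\circ\|\ge2/n$ for large $n$.

Under $F^\circ$, the likelihood ratio of the two samples has second moment at most $C_2=\exp\{R^2Ef^2(W_1)\}$. Let $\mathcal E=\{\|\hat F_n-F_n^\circ\|\ge1/n\}$. Either $P_{F^\circ}(\mathcal E)\ge1/(4C_2)$, or Cauchy–Schwarz gives $P_{F'}(\mathcal E^c)\ge1/2$. On $\mathcal E^c$ we have $\|\hat F_n-F_n'\|\ge1/n$. This completes the proof. ∎

## Appendix. Auxiliary lemmas

Lemmas A.1–A.4 use the notation of Section 4.1.

**Lemma A.1.** (a) *For real random variables $Y$ and $Y'$,*
$$1-|Ee^{i(Y+Y')}|^2\ge\tfrac12(1-|Ee^{iY}|^2)-EY'^2.$$

(b) *Let $Y_j=Y_j(X_j)$ be real, and put $d=\sum_j(1-|Ee^{iY_j}|^2)$. If $R$ is a finite sum of integrable terms, each depending on at most three of the $X_j$, then*
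$$\big|E\big(Re^{i\sum Y_j}\big)\big|\le Ce^{-d/8}E|R|.$$

**Proof.** We have $1-|Ee^{iY}|^2=\operatorname{Var}(e^{iY})$ and $|e^{i(Y+Y')}-e^{iY}|\le|Y'|$. The triangle inequality for standard deviations gives (a).

For (b), each summand of $d$ lies in $[0,1]$. The indices can therefore be split into four blocks, each contributing at least $d/4-1$. Let $E^{(l)}$ integrate over block $l$. Every term of $R$ misses some block, so $\prod_l(I-E^{(l)})R=0$. Hence
$$R=\sum_{l=1}^4R_l,\qquad R_l=E^{(l)}\prod_{k<l}(I-E^{(k)})R.$$
Here $E|R_l|\le2^{l-1}E|R|$, and $R_l$ does not depend on block $l$. Integrate over that block first and use $|z|\le e^{-(1-|z|^2)/2}$. ∎

**Lemma A.2.** *If $\sum_{j\in B}s_j^2\le3/4$, then for every interval $I$, which may depend on $X_B$,*
$$P(T\in I\mid X_B)\le C\big\{|I|+\sqrt\beta+\operatorname{Var}(Q\mid X_B)^{1/2}\big\}.$$

**Proof.** We use Theorem 2.1 of Chen and Shao [7]. Let $W=\sum\xi_j(X_j)$ have centered summands and variance one. Let $R$ be a function of the $X_j$, and $R_j$ a function of the variables other than $X_j$. Their theorem gives
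$$\sup_x|P(W+R\le x)-\Phi(x)|\le6.1\sum_jE|\xi_j|^3+E|WR|+\sum_jE|\xi_j(R-R_j)|.$$
Condition on $X_B$ and put $s^2=\sum_{j\notin B}s_j^2\ge1/4$. Take $\xi_j=\ell_j/s$ for $j\notin B$, $R=\{Q-E(Q\mid X_B)\}/s$ and $R_j=E_jR$. The Hoeffding decomposition of $R$ has order at most two, so $\sum_jE(R-R_j)^2\le2ER^2$. By Cauchy–Schwarz, the bound is at most $C\{\sqrt\beta+(ER^2)^{1/2}\}$. The lemma follows. ∎

**Lemma A.3.** *There is an absolute constant $C_0$ such that, for every real random variable $S$ and all $\tau,H>0$,*
$$|P(S\le0)-EJ_\tau(S)|\le C_0\frac\tau HE\omega(\tau S)+C_0\int_{\tau/2\le|t|\le H}|Ee^{itS}|\frac{dt}{|t|}.$$

**Proof.** The function $k=-J_1'$ is a Schwartz function with Fourier transform $\chi$. Hence $|I\{y\le0\}-J_1(y)|\le C\omega(y)$, which settles the case $H\le\tau$.

Let $H>\tau$, and let $w$ be the density with characteristic function $(1-|t|)_+e^{-|t|}$. It is the convolution of the Fejér and Cauchy densities, so $c\omega\le w\le C\omega$. The left side of the asserted inequality is thus at most
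$$CEw(HS)+|E(J_H-J_\tau)(S)|.$$
By (6), the second term is bounded by the integral in the statement.

Write $w(H\cdot)=w_1+w_2$, where $w_1$ is the convolution of $w(H\cdot)$ with $\tau k(\tau\cdot)$. Cauchy densities of scales $1/H$ and $1/\tau$ convolve to one of scale between $1/\tau$ and $2/\tau$. Therefore $|w_1(y)|\le C(\tau/H)\omega(\tau y)$. The Fourier transform of $w_2$ is supported in $\tau/2\le|t|\le H$, and is bounded there by $1/H\le1/|t|$. Fourier inversion finishes the proof. ∎

**Lemma A.4.** *Under* (B1) *and* (B2), *if $\varepsilon$ is sufficiently small, then*
$$|\varphi(t)-\hat G(t)|\le C\varepsilon t^4e^{-ct^2},\qquad|t|\le\sqrt n.$$

**Proof.** By Lemma A.1(b) and (B2), $|\varphi(t)|+|\hat G(t)|\le Ce^{-ct^2}$ in this range. This suffices when $\beta t^4\ge1$.

Suppose $\beta t^4<1$, and put $\varphi_j=Ee^{it\ell_j}$. Then $|\varphi_j-1|\le t^2s_j^2/2\le1/2$, and
$$\sum_j\log\varphi_j=-\frac{t^2}2+\frac{(it)^3}6\sum_jE\ell_j^3+O(\beta t^4).$$
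The last two terms are $O(\beta^{1/4}t^2)$. Hence
$$\prod_j\varphi_j=e^{-t^2/2}\Big\{1+\frac{(it)^3}6\sum_jE\ell_j^3\Big\}+O\big(\beta(t^4+t^6)e^{-t^2/4}\big).$$
The variables $v_j=e^{it\ell_j}/\varphi_j-1$ satisfy $E|v_j|^2\le4t^2s_j^2$ and $|v_j-it\ell_j|\le Ct^2(\ell_j^2+s_j^2)$. Since the conditional means of $q_{ij}$ vanish, Cauchy–Schwarz gives
$$\frac{\varphi(t)}{\prod_j\varphi_j}=1+it\sum_{i<j}E(q_{ij}v_iv_j)=1+(it)^3\sum_{i<j}E(\ell_i\ell_jq_{ij})+O\big(t^4\sqrt{\beta\lambda}\big).$$
Multiplying the last two displays proves the lemma. ∎

**Lemma A.5.** *In the notation of Section 4.3, let*
$$N_n^2=\sum_i\Big(\sum_{j\ne i}\psi_{ij}\Big)^2+\sum_{i<j}\psi_{ij}^2.$$
*Then $n^{-3}N_n^2=\mathcal O(a_n)$.*

**Proof.** Take orthonormal vectors $\mathbf e_i$ and $\mathbf e_{ij}$ in a Hilbert space. Then $N_n$ is the norm of
$$\sum_{j\le n}\sum_{i<j}\psi_{ij}(\mathbf e_i+\mathbf e_j+\mathbf e_{ij}),$$
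which is a martingale in $n$.

For Hilbert-valued martingale differences $Y_j$ and $1<p_0\le2$, Burkholder's inequality [5, 6] and Doob's inequality give
$$E\max_{k\le n}\Big\|\sum_{j\le k}Y_j\Big\|^{p_0}\le C\sum_{j\le n}E\|Y_j\|^{p_0}.$$
Apply this to the sum over $j$, and then, given $X_j$, to the sum over $i$. The result is $E\max_{k\le n}N_k^{p_0}\le Cn^2$.

Since $4/p_0-3=-2\alpha/p_0$, Markov's inequality gives $n^{-3}N_n^2=O_P(n^{-2\alpha/p_0})$ uniformly over $\mathcal P_K$. The Borel–Cantelli lemma along powers of two gives $n^{-3}N_n^2=o(n^{-2\alpha/p_0+\eta})$ a.s. for every $\eta>0$. The lemma follows because $p_0\le2$, with strict inequality when $\alpha<1$. ∎
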